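# When to stop a bandwidth search: a two-thirds law and a sharp threshold for Extended Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan and Gijbels select bandwidths in two stages. In each stage they climb a geometric grid until the criterion has increased three times in a row. We ask what this search returns in large samples. The setting is local linear fitting with the Epanechnikov kernel, on an interior interval of an equispaced design. The errors are i.i.d., with eight moments and a nonconstant square.

Call the required number of increases the *patience*. For any fixed patience and any continuously differentiable curve, the two-stage constant bandwidth is of order $n^{-1/3}$, and the squared error is of order $n^{-2/3}$. The first stage returns the same value as it would for pure noise. For twice continuously differentiable curves that are not cubic, we find, for every sequence of patiences, the asymptotic probability of reaching the optimal bandwidth. It passes from zero to one at patience $\kappa^{-1}\log\log n$, where $\kappa$ is the persistence exponent of an explicit Gaussian sequence. For the same curves, a smooth taper makes every patience sufficient.

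We also treat the variable bandwidth procedure, for bounded curves that are smooth on some subinterval. Its risk is at least of order $(\log n)^{-2/3}$ for fixed patience. With normal errors it is at least $(\log n)^{-1-o(1)}$ for every patience.

*Key words and phrases:* Bandwidth selection, early stopping, local polynomial fitting, long runs, spatial adaptation.

## 1 Introduction

### 1.1 Objectives

Fan and Gijbels (1993) choose a pilot bandwidth by Extended Cross-Validation (ECV), later called the residual squares criterion. The pilot fit gives an estimate of the mean squared error, whose minimizer is their Refined bandwidth selector. Applying both stages on about $n/(10\log n)$ subintervals gives a variable bandwidth. Their simulations suggest that it adapts spatially as well as wavelets do.

Neither minimization is carried out in full. To save computation, their Section 4.2 starts at a very small bandwidth, multiplies it repeatedly by $1.1$, and stops after three consecutive increases of the criterion. Does this shortcut change the statistical behaviour of the procedure? If so, how many increases should one wait for?

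We show that the shortcut changes the rate of convergence. On an interval with $B$ observations, a search of fixed patience selects windows of about $B^{2/3}$ observations, whatever the smooth curve may be. The second stage does not correct this. We then determine the patience that the constant bandwidth needs, including the behaviour at the threshold, and give a simple repair. No amount of patience gives the variable bandwidth a polynomial rate.

The closest earlier work concerns the second stage. Fan, Gijbels, Hu and Huang (1996) prove asymptotic normality of a local selector. Fan and Huang (1999) obtain the relative rate $n^{-2/7}$ for the constant bandwidth with a cubic pilot. As far as we know, existing analyses take a pilot bandwidth of suitable order as given and do not examine the search. Loader (1999) stresses how much plug-in rules depend on their pilots. Hall and Marron (1991) study spurious local minima of ordinary cross-validation, and Prechelt (1998) studies a similar stopping rule empirically for neural networks. Our negative result for variable bandwidths concerns this procedure only: Lepski, Mammen and Spokoiny (1997) obtain spatial adaptation with a different rule.

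The rest of this section specifies the procedure. Section 2 explains the mechanism, Sections 3 and 4 state the results, and Section 5 contains the proofs.

### 1.2 The selection procedure

We observe

$$Y_i=m(x_i)+\sigma\varepsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n,$$

where $m$ is bounded and $\sigma>0$. Throughout, the errors are i.i.d. with

$$E\varepsilon=0,\qquad E\varepsilon^2=1,\qquad E\varepsilon^8<\infty,\qquad \tau^2=\mathrm{Var}(\varepsilon^2)>0 .$$

The curve is estimated on $[c,d]\subset(0,1)$. Let $J=\{i:x_i\in[c,d]\}$ and $B=|J|$. Integrals over $[c,d]$ are implemented as averages over $J$, written $\mathrm{ave}_J$. The kernel is $K(y)=\frac34(1-y^2)_+$. We express a bandwidth $h$ through $k=nh$.

*The search.* Fix $C>1$ and $k_0\ge3$. The grid consists of the points $k_j=k_0C^j\le n\min(c,1-d)$. A search with patience $L\ge1$ evaluates a criterion at $k_0,k_1,\dots$ until it has seen $L$ consecutive increases or the grid ends. It returns the first minimizer among the points visited.

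Fan and Gijbels use $C=1.1$ and $L=3$, and their grid runs from about $1$ to $n/2$. Our endpoints ensure that the cubic fits have residuals and that no window is cut by the boundary.

*First stage.* Fit a cubic in $u$ to the vector $\mathbf y=(Y_{i+u})_{|u|<k}$, with weights $K(u/k)$. Let $\mathbf X$ be the design matrix, $\mathbf K$ the diagonal matrix of weights, and $\mathbf G=\mathbf{KX}(\mathbf X^T\mathbf{KX})^{-1}\mathbf X^T\mathbf K$. Write $\hat\beta_i(k)$ for the fitted coefficient of $u^2$, and $\sigma^2V(k)$ for the variance of the intercept. The integrated ECV criterion is

$$M(k)=\{1+4V(k)\}\,\mathrm{ave}_J\,\hat\sigma_i^2(k),\qquad 
\hat\sigma_i^2(k)=\frac{\mathbf y^T(\mathbf K-\mathbf G)\mathbf y}{\mathrm{tr}(\mathbf K-\mathbf G)}. \tag{1.1}$$

The search applied to $M$ returns $\tilde k$. The pilot bandwidth is $\hat g=\alpha\tilde k$, where $\alpha=(8/77)^{1/9}\approx0.7776$ is the adjusting constant of Fan and Gijbels.

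*Second stage.* Let $\sigma^2U(k)$ be the variance of the local linear estimator, and let $b(k)=\sum u^2K(u/k)/\sum K(u/k)$. The windows are symmetric, so the estimated mean squared error reduces to

$$F(k)=\hat\Theta\, b(k)^2+\bar\sigma^2U(k),\qquad 
\hat\Theta=\mathrm{ave}_J\,\hat\beta_i(\hat g)^2,\quad \bar\sigma^2=\mathrm{ave}_J\,\hat\sigma_i^2(\hat g). \tag{1.2}$$

The search applied to $F$ returns the Refined bandwidth $\hat k$. The local linear fit $\hat m$ with this bandwidth has loss $\mathrm{ASE}=\mathrm{ave}_J\{\hat m(x_i)-m(x_i)\}^2$.

## 2 Extended Cross-Validation along the search

This section is explanatory. Its approximations are made precise in Section 5.2.

Take $\sigma=1$. Until the bias becomes important, the expectation of $M(k)$ is about $1+5/k$. Most squared errors enter $M(k)$ with a weight that hardly depends on $k$. Near $c$ and $d$, however, a wider window exchanges squared errors inside the interval for squared errors outside it. This creates a fluctuation of order $\sqrt k/B$, which overtakes $5/k$ when $k$ is of order $B^{2/3}$.

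On the scale $k=tB^{2/3}$, the centered and rescaled criterion behaves like

$$Z(t)=\frac5t+2\tau\int_0^1W(ty)K(y)\,dy, \tag{2.1}$$

where $W$ is a standard Brownian motion. Let $T_\varphi$ be the result of searching $Z$ upwards along the grid $\{C^{\varphi+j}:j\in\mathbb Z\}$. We shall see that $T_\varphi$ is well defined, positive and finite.

Beyond this scale the search follows the noise. Define

$$X_j=k_j^{-1/2}\int_0^1W(k_jy)K(y)\,dy,\qquad \zeta_j=C^{1/2}X_{j+1}-X_j .$$

Both are stationary Gaussian sequences, and their laws depend only on $C$. The noise increases at step $j$ exactly when $\zeta_j>0$. Put

$$q_L=P(\zeta_1>0,\dots,\zeta_L>0),\qquad p_L=q_L-q_{L+1},\qquad 
\kappa=-\lim_{L\to\infty}\frac{\log q_L}{L}. \tag{2.2}$$

Thus $p_L$ is the rate at which new runs of $L$ increases begin. To supply a useful pilot, the search must travel from $k\approx n^{2/3}$ to beyond $k\approx n^{4/5}$ without meeting such a run. This takes about $\frac2{15}\log_Cn$ steps.

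## 3 Constant bandwidth

### 3.1 Fixed patience

**Theorem 1**

*Let $L$ be fixed, and let $m$ be continuously differentiable on $[0,1]$.*

*(i) With probability tending to one, $\tilde k$ equals the value computed from the same errors with $m=0$. Along any sequence of $n$ for which the fractional part of $\log_C(k_0/B^{2/3})$ tends to $\varphi$,*

$$\tilde k/B^{2/3}\longrightarrow T_\varphi\quad\text{in distribution.}$$

*(ii) With probability tending to one, $\hat k$ is within a factor $C$ of $(3/7)^{1/5}\alpha\tilde k$. For $C=1.1$, $P(\hat k=C^{-4}\tilde k)\to1$.*

*(iii) $\mathrm{ASE}=\dfrac{3\sigma^2}{5\hat k}\{1+o_P(1)\}$, which is of exact order $n^{-2/3}$ in probability.*

With the published constants, the refinement therefore just moves the first-stage minimizer four grid points to the left.

The effect requires large samples. For normal errors, the drift and the standard deviation of $Z'(t)$ are equal in size at $t\approx4.2$. With $B\approx n=800$ this corresponds to $h\approx0.45$. One would not expect to see it in the constant bandwidth examples of Fan and Gijbels, where $n\le800$.

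### 3.2 How much patience is needed

For a twice differentiable curve, the asymptotically optimal bandwidth is

$$k_{\rm opt}=\left\{\frac{15\sigma^2n^4}{\mathrm{ave}_J\,m''(x_i)^2}\right\}^{1/5}.$$

Since $\hat k$ lies on a grid, we say that the procedure *succeeds* if $C^{-1}<\hat k/k_{\rm opt}<C$.

**Theorem 2**

*Let $m$ be twice continuously differentiable on $[0,1]$, and not a polynomial of degree at most three on $[c,d]$. Let $L=L_n$ be any sequence of patiences, and put $\lambda_n=p_{L}\log_Cn$. Then*

$$P(\text{success})=e^{-2\lambda_n/15}+o(1), \tag{3.1}$$

*and, for each $0<x<2/15$,*

$$P(\hat k>n^{2/3+x})=e^{-x\lambda_n}+o(1). \tag{3.2}$$

*The limit $\kappa$ in (2.2) exists, and $0<\kappa\le\frac34\log C$. For every $\delta>0$:*

*(i) if $L\ge(1+\delta)\kappa^{-1}\log\log n$, the probability of success tends to one;*

*(ii) if $L\le(1-\delta)\kappa^{-1}\log\log n$, it tends to zero, and $\mathrm{ASE}=n^{-2/3+o_P(1)}$.*

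For $C=1.1$ the threshold exceeds $13.9\log\log n$. When $\lambda_n$ stays between positive constants, the exponent of the selected bandwidth is itself random. By (3.1) and (3.2), it behaves like $2/3$ plus an exponential variable, capped at $4/5$.

### 3.3 A tapered criterion

The fluctuation in (2.1) comes from the abrupt ends of $[c,d]$. Let $\omega$ be twice continuously differentiable on $\mathbb R$, positive on $(c,d)$ and zero elsewhere. Define $M_\omega$ by giving the average in (1.1) weights proportional to $\omega(x_i)$. The second stage is unchanged.

**Theorem 3**

*Let $m$ be as in Theorem 2. If the first stage uses $M_\omega$, the probability of success tends to one for every sequence of patiences, including $L=1$.*

## 4 Variable bandwidth

Divide $J$ into consecutive blocks of equal size, ignoring a remainder. In this section and in Section 5.6, $B$ denotes the block size, and $B\asymp\log n$ as proposed by Fan and Gijbels.

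The first stage is run on each block. The resulting step function is smoothed by averaging over the indices within distance $B/2$, which gives pilots $\hat g_i$. The second stage is run on each block with these pilots in (1.2). Its step function is smoothed in the same way and used for the final fit.

**Theorem 4**

*Let $m$ be bounded, and continuously differentiable on a neighbourhood of some interval $[c',d']\subset(c,d)$ with $c'<d'$.*

*(i) Let $L$ be fixed. Uniformly over the blocks in $[c',d']$, the final bandwidths on a block are of exact order $B^{2/3}$ in probability, and the average squared error on the block is of exact order $B^{-2/3}$ in probability. In particular,*

$$\liminf_{n\to\infty}\,(\log n)^{2/3}\,E(\mathrm{ASE})>0 .$$

*(ii) Let the errors be normal. For every sequence of patiences, including exhaustive search of the grid,*

$$E(\mathrm{ASE})\ge(\log n)^{-1-o(1)} .$$

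The theorem applies to every piecewise polynomial. For such curves and normal errors, wavelet shrinkage has risk $O(n^{-1}\log^2n)$ (Donoho and Johnstone, 1994). The similarity in performance observed at $n=2048$ thus does not persist as $n$ grows.

Our results do not cover random designs, or a constant bandwidth selected on an interval that reaches the boundary of the design.

## 5 Justification of the results

The selectors are scale invariant, so we take $\sigma=1$. We write $\lesssim$ for inequality up to a constant independent of $n$, $k$ and $L$, and $\|\cdot\|$ for the norm in $L^2(P)$. It is convenient to define the errors for all integer indices. Put $\xi_j=\varepsilon_j^2-1$.

### 5.1 Moments and the second stage

All bandwidths that occur are at least $3\alpha>2$. Hence the moment matrices of the cubic fit, written in the variable $u/k$ and divided by $k$, are uniformly positive definite. The entries of $\mathbf G$ are $O(1/k)$, and $\mathrm{tr}(\mathbf K-\mathbf G)\asymp k$.

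The equivalent kernels of the cubic intercept and of $\hat\beta_i$ are $\frac{15}{32}(1-y^2)(3-7y^2)$ and $\frac{105}{32}(1-y^2)(5y^2-1)$. Riemann sums give, with relative errors $O(1/k)$,

$$V(k)\sim\frac5{4k},\qquad U(k)\sim\frac3{5k},\qquad b(k)\sim\frac{k^2}5,\qquad \mathrm{Var}\,\hat\beta_i(k)\sim\frac{35}{4k^5}. \tag{5.1}$$

The weights of $\hat\beta_i(k)$ are $O(k^{-3})$.

**Lemma 1.** *The functions $U$ and $V$ are strictly decreasing for $k>2$.*

*Proof.* Both are continuous, so it suffices to consider $r<k\le r+1$ for an integer $r\ge2$. Let $P_j$ be the monic orthogonal polynomials for counting measure on $\{-r,\dots,r\}$.

For a fit of degree $p\in\{1,3\}$, the intercept weights $\ell(u)$ equal $k^2-u^2$ times an even polynomial of degree at most $p-1$. They reproduce polynomials of degree $p$. Therefore $\ell=\ell_0+aP_{p+1}$, where $\ell_0$ is the reproducing kernel at zero of those polynomials. By the Christoffel–Darboux formula and $P_p(0)=0$, $\ell_0(u)$ is a nonzero multiple of $P_p(u)/u$.

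The equation $\ell(k)=0$ determines $a$. Thus

$$\sum\ell(u)^2=\sum\ell_0(u)^2+A_r\left\{\frac{P_p(k)}{kP_{p+1}(k)}\right\}^2,\qquad A_r>0 .$$

By interlacing, $P_p(k)/P_{p+1}(k)$ is a positive combination of the functions $1/(k-z)$, where $z\in(-r,r)$ runs over the zeros of $P_{p+1}$. It is therefore positive and decreasing for $k>r$. □

Put $f(x)=x^4/4+1/x$ and $k^*=\{15\bar\sigma^2/(4\hat\Theta)\}^{1/5}$.

**Lemma 2.** *For every patience, $\hat k\lesssim\max(k^*,1)$. If $k^*\to\infty$ and $k^*=o(n)$, then $\hat k$ minimizes $f(k/k^*)$ over the grid up to a factor $1+o(1)$. In particular, $\hat k/k^*$ eventually lies in a fixed compact subset of $(C^{-1},C)$.*

*Proof.* By (5.1),

$$F(k)=\frac{3\bar\sigma^2}{5k^*}\,f(k/k^*)\{1+O(1/k)\},$$

and the last factor is bounded away from zero. The first global minimizer on the grid is thus $\lesssim\max(k^*,1)$. A search never returns a larger point.

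There is a $\delta>0$ such that $f(x)/f(Cx)\ge1+\delta$ for $Cx\le1$, and $f(Cx)/f(x)\ge1+\delta$ for $x\ge1$. Beyond a fixed grid index, $F$ therefore decreases on steps below $k^*$ and increases on steps above $k^*$. On the finitely many earlier steps $F/\bar\sigma^2\to U$, which decreases by Lemma 1. So $F$ is unimodal on the grid, and every search finds its minimum. □

We shall repeatedly use the following bound. Suppose that $Q_i$ is a constant plus a linear combination of the $\varepsilon_j$ with $|j-i|<k$. Then $EQ_i^4\lesssim(EQ_i^2)^2$, and terms at distance at least $2k$ are independent. Hence, over $B$ consecutive indices,

$$\mathrm{Var}(\mathrm{ave}\,Q_i^2)\lesssim\frac kB\,\max_i(EQ_i^2)^2. \tag{5.2}$$

### 5.2 Approximation of the first-stage criterion

In this subsection $J=\{i_1,\dots,i_2\}$ may be the whole interval or one block, with $B=|J|\to\infty$. Let $e(k)$ be the maximum over $i\in J$ of the uniform distance from $m$ to the cubics on the window at $i$. Define

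$$\pi_k(u)=\frac{(\mathbf K-\mathbf G)_{uu}}{\mathrm{tr}(\mathbf K-\mathbf G)}=\frac{K(u/k)}k+O(k^{-2}),\qquad |u|<k .$$

This is a symmetric probability distribution. Since $\mathbf K-\mathbf G$ annihilates cubics,

$$\hat\sigma_i^2(k)=1+\sum_u\pi_k(u)\xi_{i+u}+\sum_{u\ne v}a_{uv}\varepsilon_{i+u}\varepsilon_{i+v}+\sum_ua'_{iu}\varepsilon_{i+u}+\rho_i(k), \tag{5.3}$$

where $|a_{uv}|\lesssim k^{-2}$, $|a'_{iu}|\lesssim e(k)/k$ and $0\le\rho_i(k)\lesssim e(k)^2$. In particular,

$$E\hat\sigma_i^2(k)=1+\rho_i(k),\qquad \mathrm{Var}\,\hat\sigma_i^2(k)\lesssim1/k. \tag{5.4}$$

Now let $k\le B/2$ and average (5.3) over $J$. The off-diagonal part has $O(Bk)$ coefficients of size $O(1/(Bk))$, so its norm is $O((Bk)^{-1/2})$. The linear part has norm $\lesssim e(k)B^{-1/2}\le e(k)^2+B^{-1}$.

For the diagonal part, put

$$\eta_u=\xi_{i_1-u}-\xi_{i_1+u-1}+\xi_{i_2+u}-\xi_{i_2-u+1},\qquad S_v=\eta_1+\dots+\eta_v .$$

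The $\eta_u$ with $1\le u\le B/2$ are i.i.d., with mean zero and variance $4\tau^2$. Symmetry of $\pi_k$ gives the exact identity

$$\sum_{i\in J}\sum_u\pi_k(u)\xi_{i+u}=\sum_{i\in J}\xi_i+\sum_{v\ge1}\pi_k(v)S_v .$$

The last sum differs from $\int_0^1S_{\lfloor ky\rfloor}K(y)dy$ by $O(k^{-1/2})$ in norm. Multiplying by $1+4V(k)$, we obtain

$$M(k)=1+\mathrm{ave}_J\,\xi_i+4V(k)+\frac1B\int_0^1S_{\lfloor ky\rfloor}K(y)\,dy+R(k), \tag{5.5}$$

with $\|R(k)\|\lesssim(Bk)^{-1/2}+e(k)^2$.

Komlós, Major and Tusnády (1976) show that partial sums of centered i.i.d. variables with four moments can be coupled to a Brownian motion of the same variance, with error $o(v^{1/4})$ almost surely. On an enlarged probability space we therefore have

$$|S_{\lfloor y\rfloor}-2\tau W(y)|\le\Lambda(1+y)^{1/4}\quad(0\le y\le B/2),\qquad\Lambda=O_P(1). \tag{5.6}$$

This construction does not involve $m$. Define

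$$M^\circ(k)=4V(k)+\frac{2\tau}B\int_0^1W(ky)K(y)\,dy .$$

**Lemma 3.** *With probability tending to one, $M$ and $M^\circ$ rank the grid points $k_j\le\bar k$ in the same order, in either of the following cases.*

*(a) $\bar k=AB^{2/3}$ with $A$ fixed, and $e(k)\le\delta_nk/B$ for $k\le\bar k$, where $\delta_n\to0$.*

*(b) $B\asymp n$, $\bar k=n^{5/6}$, and $e(k)\lesssim(k/n)^2$.*

*Proof.* For $j<l$, the difference $D=M^\circ(k_l)-M^\circ(k_j)$ is normal. Its mean is $-\mu$, with $\mu\asymp1/k_j$ by Lemma 1 and (5.1). Its standard deviation is $s\asymp\sqrt{k_l}/B$; the lower bound comes from the increments of $W$ on $[k_l/C,k_l]$. We have

$$P\{|D|\le x(\mu+s)\}\lesssim x\qquad(x>0).$$

Indeed, the density of $D$ is always $\lesssim1/s$, and it is $\lesssim1/\mu$ on $[-\mu/2,\mu/2]$.

Both $(Bk)^{-1/2}$ and $k^{1/4}/B$ are at most $B^{-1/6}(1/k+\sqrt k/B)$. Restrict to the event that $\Lambda$ is below a large constant. By (5.5) and (5.6), the error in replacing $M(k_l)-M(k_j)$ by $D$ then has norm $\lesssim\delta_{jl}(\mu+s)$, where

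$$\delta_{jl}=B^{-1/6}+\frac{e(k_l)^2}{\mu+s}.$$

Take $x=\delta_{jl}^{2/3}$ and apply Chebyshev's inequality. The two differences have different signs with probability $\lesssim\delta_{jl}^{2/3}$.

There are $O(\log^2B)$ pairs, so the term $B^{-1/6}$ contributes $o(1)$ in total. In case (a), the other term is $\lesssim\delta_n^2k_jk_l^2/B^2$. Its $2/3$ powers form a double geometric sum of order $(\delta_n^2A^3)^{2/3}\to0$. In case (b), it is $\lesssim k_l^{7/2}/n^3\le n^{-1/12}$. □

The increments of $M^\circ$ are

$$M^\circ(k_{j+1})-M^\circ(k_j)=\frac{2\tau\sqrt{k_j}}B(\zeta_j-d_j),\qquad 0<d_j\asymp Bk_j^{-3/2}. \tag{5.7}$$

By Chebyshev's inequality and a geometric sum,

$$P(M^\circ\text{ increases on a step starting below }\delta B^{2/3})\lesssim\delta^3. \tag{5.8}$$

### 5.3 Runs of increases

Stationarity of kernel noise in the logarithm of the bandwidth is well known; see Armstrong and Kolesár (2018). The logarithmic length of the longest run goes back to Erdős and Rényi (1970). Counting a run by its first term is the usual declumping device (Arratia, Goldstein and Gordon, 1989). Covariance comparisons like the one below are standard in Gaussian persistence; see Dembo and Mukherjee (2015).

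Say that a run starts at $j$ if $\zeta_j,\dots,\zeta_{j+L-1}$ are all positive.

**Lemma 4.**

*(a) The sequences $X$ and $\zeta$ are ergodic and have nondegenerate finite-dimensional laws. For either sequence, the probability of $r$ consecutive positive terms decays exponentially in $r$.*

*(b) The limit $\kappa$ exists, $0<\kappa\le\frac34\log C$, and $L^{-1}\log p_L\to-\kappa$.*

*(c) As $N\to\infty$, uniformly in $L$,*

$$P(\text{no run starts in }\{1,\dots,N\})=e^{-Np_L}+o(1).$$

*Proof.* (a) Let $\bar K(y)=\int_y^\infty K$. The sequence $X$ samples the stationary process $e^{-t/2}\int_0^\infty\bar K(ue^{-t})\,dW(u)$. Its correlations are $O(C^{-l/2})$ at lag $l$. The spectral density of the continuous process at $\nu$ is proportional to

$$\left|\int_0^1\bar K(y)y^{z-1}dy\right|^2=\left|\frac{3}{2z(z+1)(z+3)}\right|^2,\qquad z=\tfrac12+\mathrm i\nu .$$

This never vanishes, so the spectral density of the sampled sequence is bounded away from zero. The same holds for $\zeta$, because $|C^{1/2}e^{\mathrm i\nu}-1|\ge C^{1/2}-1$. Ergodicity and nondegeneracy follow.

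Let $E_1,E_2,\dots$ be nonempty events determined by the signs of one of the sequences on index sets of total size $N$, at mutual distances at least $g$. For large $g$,

$$\left|\log\frac{P(\bigcap E_i)}{\prod P(E_i)}\right|\lesssim NC^{-g/2}. \tag{5.9}$$

To see this, let $\Sigma$ be the joint covariance matrix and $\Sigma_0$ its block diagonal part. The bounds just obtained give $(1-\epsilon)\Sigma_0\le\Sigma\le(1+\epsilon)\Sigma_0$ with $\epsilon\lesssim C^{-g/2}$. The density of $N(0,\Sigma)$ is at most $\{(1+\epsilon)/(1-\epsilon)\}^{N/2}$ times that of $N(0,(1+\epsilon)\Sigma_0)$. A matching lower bound holds with $(1-\epsilon)\Sigma_0$. Sign events are invariant under scaling, so (5.9) follows.

Applying (5.9) to single indices at a large fixed spacing gives the exponential decay.

(b) We use the inequality of Slepian (1962): for centered Gaussian variables with given variances, the probability that all are positive is nondecreasing in the correlations.

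Each $\zeta_j$ is the Wiener integral of a nonnegative function, so the correlations of $\zeta$ are nonnegative. Hence $q_{L+L'}\ge q_Lq_{L'}$ and $q_L\ge2^{-L}$. Thus $\kappa$ exists, and it is positive by (a).

The derivative in $t$ of $\int\bar K(ue^{-t})dW(u)$ is $\int ue^{-t}K(ue^{-t})dW(u)$. If it stays positive for a time $L\log C$ from a grid point, a run occurs. Its correlation at lag $t$ is

$$\tfrac14(7e^{-3t/2}-3e^{-7t/2})\ \ge\ \tfrac12(3e^{-3t/2}-e^{-9t/2}).$$

The inequality holds because the two sides are the tail probabilities of sums of two independent exponential variables, with rates $(\frac32,\frac72)$ and $(\frac32,\frac92)$.

The right side is the correlation of $\mathcal I(e^{3t})$, where $\mathcal I(s)=\int_0^sW$. Sinai (1992) proved that $P(\mathcal I>-1\text{ on }[0,s])\asymp s^{-1/4}$ as $s\to\infty$. Applying the Markov property on the event $\{\mathcal I(1)>1,\,W(1)>0\}$ gives $P(\mathcal I>0\text{ on }[1,s])\gtrsim s^{-1/4}$. Slepian's inequality now yields $q_L\gtrsim C^{-3L/4}$, so $\kappa\le\frac34\log C$.

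Let $L\to\infty$, and let $Q$ be the probability that a run starts in $\{1,\dots,L^3\}$. The event $A_j$ that $\zeta_{j-1}\le0$ and a run starts at $j$ has probability $p_L$. Hence

$$Q\le q_L+L^3p_L .$$

Bonferroni's inequality and (5.9), applied to runs starting at the multiples of $L^2$, give $Q\ge(1-o(1))Lq_L$. Therefore $p_L\le q_L\lesssim L^2p_L$, which completes (b).

(c) For fixed $L$, both sides tend to zero by (a). It therefore suffices to prove the approximation uniformly in $N$ as $L\to\infty$.

The events $A_j$ and $A_l$ are disjoint if $0<l-j\le L$. If $l-j>L$, keep the earlier run and only the last half of the later one. Then (5.9) gives $P(A_j\cap A_l)\le2q_Lq_{\lfloor L/2\rfloor}$. Thus

$$Q\ge L^3p_L-L^6q_Lq_{\lfloor L/2\rfloor},$$

and so $Q\sim L^3p_L$.

Suppose that $Np_L\le A$, with $A$ fixed. Then $N\lesssim L^22^L$. Split $\{1,\dots,N\}$ into alternating stretches of lengths $L^3$ and $L^2$. A run starts in a given short stretch with probability at most $q_L+L^2p_L=O(Q/L)$. All short stretches and the final incomplete stretch can therefore be ignored.

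The events that no run starts in the long stretches depend on index sets at distances at least $L^2-L$. By (5.9), their joint probability is

$$(1-Q)^{N/(L^3+L^2)+O(1)}+o(1)=e^{-Np_L}+o(1).$$

For $Np_L>A$, use monotonicity in $N$ and let $A\to\infty$. □

### 5.4 Proof of Theorem 1

The bound (5.8) also holds for $Z$ on steps starting below $\delta$. Hence $Z$ almost surely decreases along the grid for all sufficiently small $t$. By Lemma 4(a), $L$ consecutive values of $\zeta_j$ exceed one infinitely often. Since the standardized drift of $Z$ tends to zero, its search stops almost surely. Thus $0<T_\varphi<\infty$.

By Brownian scaling and (5.1), the process $B^{2/3}M^\circ(tB^{2/3})$ has the law of $Z(t)$ plus a deterministic term $O(B^{-2/3}t^{-2})$. Up to an arbitrarily small probability, the search of $Z$ is decided by the ranking of finitely many values in an interval $[\delta,A]$. These values are almost surely distinct. Together with (5.8), this proves the limit in (i) for $M^\circ$. It also shows that the search of $M^\circ$ stops at a bandwidth $O_P(B^{2/3})$.

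Since $m'$ is uniformly continuous, $m$ is within $o(k/n)$ of a linear function on each window, uniformly for $k\le AB^{2/3}$. Lemma 3(a) therefore applies both to $m$ and to the zero curve, with the same $M^\circ$. This proves (i).

The interval $[\delta B^{2/3},AB^{2/3}]$ contains a bounded number of grid points. We may therefore treat each possible pilot $g$ as deterministic. The weights of $\hat\beta_i$ annihilate linear functions, so

$$\{E\hat\beta_i(g)\}^2=o(g^{-2}n^{-2})=o(g^{-5}).$$

By (5.1), (5.2) and (5.4), $\hat\Theta=\frac{35}4\hat g^{-5}\{1+o_P(1)\}$ and $\bar\sigma^2=1+o_P(1)$. Hence

$$k^*=(3/7)^{1/5}\alpha\tilde k\,\{1+o_P(1)\},\qquad (3/7)^{1/5}\alpha\approx0.6564 .$$

Lemma 2 gives the first claim in (ii). For $C=1.1$, the neighbouring grid points are $C^{-4}\tilde k$ and $C^{-5}\tilde k$. The limiting values of $f$ there are $1.254$ and $1.257$ to three decimals, which gives the second claim.

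At these bandwidths the squared bias of the local linear fit is $o(k^2/n^2)=o(1/k)$. Part (iii) follows from (5.1) and (5.2). □

### 5.5 Proofs of Theorems 2 and 3

**Lemma 5.** *Let $m$ be as in Theorem 2. Let $\tilde k$ come from $M$ or $M_\omega$, with any patience, and suppose that $P(\tilde k\ge n^{1/2})\to1$. Then*

$$(k^*)^{-5}=\Big(k_{\rm opt}^{-5}+\tfrac73\hat g^{-5}\Big)\{1+o_P(1)\},\qquad 
\mathrm{ASE}=\frac{3f(\hat k/k_{\rm opt})}{5k_{\rm opt}}\{1+o_P(1)\}.$$

*Proof.* We first show that $\tilde k=o_P(n)$. Fix a small $\delta>0$. The squared $L^2$ distance from $m$ to the cubics on $[x-\delta/2,x+\delta/2]$ is continuous in $x$. It is not identically zero on $[c,d]$, since $m$ is not cubic there. For $k\ge\delta n$, a constant multiple of its value at $x_i$ bounds $\rho_i(k)$ from below, up to a uniform $o(1)$.

By (5.4), with probability tending to one the criterion exceeds one by a fixed amount at all grid points $k\ge\delta n$. At the last grid point below $n^{1/2}$ it tends to one in probability. Hence $P(\tilde k\ge\delta n)\to0$. We can thus choose $\delta_n\to0$ with $P(\tilde k\le\delta_nn)\to1$.

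Consider the pilots $g=\alpha k_j$ with $n^{1/2}\le k_j\le\delta_nn$. Uniformly in $i$ and $j$, $E\hat\beta_i(g)=m''(x_i)/(2n^2)+o(n^{-2})$. The bounds $k_j/n$ from (5.2) and $1/k_j$ from (5.4) have sums tending to zero over these $j$. Therefore, uniformly over these pilots,

$$\hat\Theta=\left\{\frac{\mathrm{ave}_J\,m''(x_i)^2}{4n^4}+\frac{35}{4g^5}\right\}\{1+o_P(1)\},\qquad\bar\sigma^2=1+o_P(1).$$

This is the first assertion. By Lemma 2, $n^{1/3}\le\hat k\le n^{5/6}$ with probability tending to one. On this range the local linear bias is $\{m''(x_i)+o(1)\}b(k)/(2n^2)$, uniformly. Another application of (5.2) gives the second assertion. □

*Proof of Theorem 2.* By Lemma 3(b), we may replace $M$ by $M^\circ$ up to the last index $\bar j$ with $k_{\bar j}\le n^{5/6}$. Let $j_*$ be the first index with $k_{j_*}\ge B^{2/3}$, and put $r=\lceil(\log n)^{1/2}\rceil$. Let $k_{\rm stop}$ be the last point visited in the first stage.

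*The stopping point.* By (5.8), with probability tending to one there is no increase before $j_*-r$. Also $\sum_{j\ge j_*+r}d_j\to0$. So, with probability tending to one, every increment (5.7) from $j_*+r$ onwards has the sign of $\zeta_j$. At any index, an increase requires $\zeta_j>0$.

Fix $0<x<1/6$, and suppose first that $L\le r$. Up to events of vanishing probability, $\{k_{\rm stop}>n^{2/3+x}\}$ lies between two events of the form "no run starts in a given stretch of $x\log_Cn+O(r)$ indices". Lemma 4(c) gives

$$P(k_{\rm stop}>n^{2/3+x})=e^{-x\lambda_n}+o(1). \tag{5.10}$$

Here and below we use that $e^{-x\lambda}$ is continuous in $x>0$, uniformly in $\lambda\ge0$. If $L>r$, then $q_L\log n\to0$, and both sides of (5.10) tend to one.

*The returned point.* With probability tending to one, $(\log n)^{-2}\le|X_j|\le\log n$ for all $j\le\bar j$. By Lemma 4(a), we may also assume that every $r$ consecutive indices in this range contain a negative $X_j$.

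Let $j_*+2r\le j\le\bar j$, and choose $l\in[j-r,j]$ with $X_l<0$. Since $1/k_l\le C^{-3r/2}\sqrt{k_l}/B$, for large $n$ we have

$$M^\circ(k_l)\le-\frac{\tau\sqrt{k_l}}{B\log^2n},\qquad 
\min_{l'<j-2r}M^\circ(k_{l'})\ge-\frac{2\tau\sqrt{k_l}\,C^{-r/2}\log n}{B}.$$

The minimizer over $0,\dots,j$ thus has index at least $j-2r$. Extending a search can only move its minimizer to the right. Consequently,

$$C^{-2r}\min(k_{\rm stop},k_{\bar j})\le\tilde k\le k_{\rm stop}$$

whenever $k_{\rm stop}\ge k_{j_*+2r}$. Since $C^{2r}=n^{o(1)}$, formula (5.10) also holds for $\tilde k$.

*The second stage.* By (5.8), $n^{2/3}/\tilde k=O_P(1)$, so Lemma 5 applies. With Lemma 2, it shows that $\hat k\asymp\min(\tilde k,n^{4/5})$ with probability tending to one. This gives (3.2).

Fix $0<\delta<1/30$. By the same lemmas, outside an event of vanishing probability, $\tilde k>n^{4/5+\delta}$ implies success, and success implies $\tilde k>n^{4/5-\delta}$. Apply (5.10) for $\tilde k$ with $x=2/15\pm\delta$, and let $\delta\to0$. This gives (3.1).

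By Lemma 4, $\lambda_n\to0$ in case (i) and $\lambda_n\to\infty$ in case (ii). In the latter case $\hat k=n^{2/3+o_P(1)}$, and Lemma 5 gives the stated loss. □

*Proof of Theorem 3.* Average (5.3) with weights proportional to $\omega(x_i)$. These weights are $O(1/n)$, so the bounds for the off-diagonal, linear and deterministic parts are unchanged. For the diagonal part, symmetry and Taylor's formula give

$$\sum_u\pi_k(u)\,\omega(x_j-u/n)=\omega(x_j)+O(k^2/n^2).$$

Hence $M_\omega(k)$ is the sum of a term independent of $k$, the term $4V(k)$, and a remainder $R_\omega(k)$ with

$$\|R_\omega(k)\|\lesssim k^2n^{-5/2}+(nk)^{-1/2}+e(k)^2 .$$

Fix $A$. Since $m''$ is uniformly continuous, $e(k)=o(k^2/n^2)$ uniformly for $k\le An^{4/5}$. It follows that

$$\sum_{k_j\le An^{4/5}}k_j^2\,\|R_\omega(k_j)\|^2\to0 .$$

The decrements of $4V$ are of order $1/k_j$. By Chebyshev's inequality, $M_\omega$ decreases on this whole range with probability tending to one. Thus $\tilde k/n^{4/5}\to\infty$ in probability, whatever the patience. Lemmas 5 and 2 complete the proof. □

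### 5.6 Proof of Theorem 4

Fix a block $I$ in $[c',d']$. All estimates below are uniform in $I$. A smoothed bandwidth is a convex combination, with deterministic weights, of the values on at most two adjacent blocks. The final bandwidths on $I$ therefore depend on three second-stage searches and five first-stage searches.

(i) Lemma 3(a) applies to each of the five blocks. By Section 5.4, all five values $\tilde k$ lie in $[\delta B^{2/3},AB^{2/3}]$ with probability as close to one as desired, for suitable $\delta$ and $A$.

There are only boundedly many pilot functions of this kind. For each of them, (5.1), (5.2) and (5.4) give $\hat\Theta\asymp B^{-10/3}$ and $\bar\sigma^2\asymp1$ on the three central blocks, with probability tending to one. By Lemma 2, the three second-stage bandwidths are of order $B^{2/3}$.

Again there are only boundedly many possible final bandwidth functions on $I$. For each, the bias is negligible, and (5.2) shows that the average squared error is of order $B^{-2/3}$. A fixed positive fraction of all blocks lies in $[c',d']$, so the bound on the risk follows.

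(ii) Put $H=B\log B$. We first show that, on each of the five blocks, the global minimizer of $M$ is at most $H$ with probability tending to one.

For $B\le k\le H$, (5.3) gives

$$M(k)-1=\sum_jw_j(k)\xi_j+O_P(1/k).$$

The weights $w_j(k)$ are nonnegative, sum to one, are $O(1/k)$, and are supported on $O(k)$ indices. The sum thus has variance of order $1/k$. For $k<k'$, the two sums have correlation $O(\sqrt{k/k'})$.

Fix an integer $N$ and take grid points of order $B(\log B)^{l/(2N)}$, $l=1,\dots,N$. By Lyapunov's theorem, the standardized sums converge to $N$ independent standard normal variables. As $N$ is arbitrary, there is a $\delta>0$ such that

$$P\Big\{\min_{k_j\le H}M(k_j)<1-\delta B^{-1/2}(\log B)^{-1/4}\Big\}\to1 .$$

On the other hand, $M(k)\ge\mathrm{ave}\,\hat\sigma_i^2(k)$. By (5.4), the probability that $M$ falls below this level at some $k_j>H$ is

$$\lesssim\sum_{k_j>H}\frac{B(\log B)^{1/2}}{k_j}\lesssim(\log B)^{-1/2}.$$

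This proves the claim. Hence $P(\tilde k\le H)\to1$ for every patience.

On each of the three central blocks there are now $O(\log^3B)$ possible pilot functions. For each, $\hat\beta_i$ is normal with variance $\gtrsim H^{-5}$. If $\hat\Theta\le y/2$, then at least half of the $\hat\beta_i^2$ are at most $y$. Markov's inequality gives

$$P(\hat\Theta\le y/2)\le2\max_iP(\hat\beta_i^2\le y)\lesssim(yH^5)^{1/2}.$$

Take $y=H^{-5}(\log B)^{-8}$. A union bound shows that the selected pilot has $\hat\Theta>y/2$ with probability tending to one.

Also, $\bar\sigma^2$ is at most a constant times the maximum of $O(H)$ values $Y_j^2$. So $\bar\sigma^2\le\log^2B$ with probability tending to one. Therefore $k^*\lesssim B\log^3B$, and Lemma 2 gives the same bound for the final bandwidths.

At a given $i\in I$, this leaves $O(\log^2B)$ possible final bandwidths. For each, the local linear fit is normal with variance $\gtrsim(B\log^3B)^{-1}$. Its squared error is below $(B\log^9B)^{-1}$ with probability $O(\log^{-3}B)$. A last union bound gives

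$$P\Big[\{\hat m(x_i)-m(x_i)\}^2\ge(B\log^9B)^{-1}\Big]\to1 .$$

Averaging over the blocks in $[c',d']$ and using $B\asymp\log n$ completes the proof. □
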